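# Balancing Geometry and Privacy: Covariance-Aware Estimation from Heavy-Tailed Data with Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

The natural error measure for a multivariate mean is the Mahalanobis norm of the unknown covariance. Under differential privacy, polynomial-time estimators with sample size nearly linear in the dimension $d$ have been known only for light-tailed data. With $k$ bounded moments, existing methods need exponential time, $d^{k/(k-2)}$ samples, or a private covariance estimate, which costs $d^{3/2}$ samples. We close this gap. For every $k>2$, we give a polynomial-time $(\varepsilon,\delta)$-private estimator that reaches Mahalanobis error $\alpha$ from $\tilde O\big(d/\alpha^2+d/(\varepsilon\alpha^{k/(k-1)})\big)$ samples, with no prior bound on the mean or covariance. This is optimal up to logarithmic factors. Finite covariance alone suffices if a logarithmic dependence on a prior range is allowed. The estimator keeps a covariance matrix hidden and normalizes each sample through a random projection of that matrix to logarithmically many dimensions. The same method gives linear and logistic regression with heavy-tailed covariates, a nearly linear sample size, and no dependence on the condition number.

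## 1 Introduction

The empirical mean of $n$ samples has squared Mahalanobis error of order $d/n$ for every distribution with finite covariance. It needs no knowledge of the scales or correlations of the coordinates. A private estimator can match this only if its noise is shaped like the covariance. Yet privately learning the covariance takes about $d^{3/2}$ samples, even for Gaussians (Narayanan, 2023). A sample-efficient estimator must therefore use the covariance without revealing it.

**Related Works.** Brown et al. (2021) showed that $\tilde O(d)$ samples suffice for sub-Gaussian data, and Liu et al. (2022) extended this to distributions with bounded higher moments. Both methods take exponential time. Brown et al. (2023) and Kuditipudi et al. (2023) obtained polynomial time with stable covariance estimators, and Brown et al. (2024) carried that approach over to least squares.

These efficient methods are accurate when essentially no sample has large statistical leverage. With only $k$ moments, this is guaranteed only for $n\gtrsim d^{k/(k-2)}$, which is $d^2$ for $k=4$. Private preconditioning (Kamath et al., 2019) releases the covariance and pays $d^{3/2}$. Kamath et al. (2020) handle heavy tails efficiently, but in Euclidean norm and with a known moment bound. Appendix A.1 discusses further work. To our knowledge, the following question has remained open:

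> *Can a polynomial-time private estimator adapt to the unknown covariance of heavy-tailed data with a nearly linear number of samples?*

**Contributions.** We show that it can. Our starting point is the optimizer of Jiang et al. (2025), which pairs per-sample normalization with a Gaussian random projection so that privacy is enforced in $p\ll d$ dimensions. We apply this pairing to the metric in which samples are normalized. Each sample needs only its own Mahalanobis length, and a projection to logarithmically many dimensions supplies it. We do not use their noise schedule or their theorems.

1. We give a polynomial-time private mean estimator with nearly optimal sample complexity for every $k>2$. Given a prior range, it covers every distribution with finite covariance (Theorem 2).
2. We prove that leverage filtering with exponentially distributed thresholds is stable under insertion of a record, however many records the filter deletes (Lemma 2). This removes the need for outlier-free data.
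3. We obtain nearly linear sample complexity for generalized linear models whose covariates have only second moments and are anti-concentrated (Theorem 3).

**Table 1.** Private mean estimation in Mahalanobis norm, at constant $\alpha$ and $\varepsilon$ and up to logarithms.

| Method | Data | Polynomial time | Prior range | Samples |
|---|---|---|---|---|
| Kamath et al. (2019) | Gaussian | yes | needed | $d^{3/2}$ |
| Brown et al. (2021) | sub-Gaussian | no | none | $d$ |
| Liu et al. (2022) | higher moments | no | none | $d$ |
| Brown et al. (2023), Kuditipudi et al. (2023) | sub-Gaussian | yes | none | $d$ |
| The same methods | $k>2$ moments | yes | none | $d^{k/(k-2)}$ |
| **Theorem 2(a)** | $k>2$ moments | yes | none | $d$ |
| **Theorem 2(b)** | finite covariance | yes | needed | $d$ |

## 2 Problem Formulation and Preliminaries

The dataset has $2n$ records. The first $n$ are *pilot* records and the rest are *main* records. Each contains a vector $z_j\in\mathbb R^d$. Privacy must hold for all datasets. For utility, the records are i.i.d. with $\Gamma=\mathbb E[zz^\top]\succ0$. We write $\|v\|_W^2=v^\top Wv$ and take $\alpha,\beta,\varepsilon,\delta\in(0,1)$.

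In **mean estimation**, $z=(1,x)$, where $x\in\mathbb R^{d-1}$ has mean $\mu$ and covariance $\Sigma$. The goal is $\|\hat\mu-\mu\|_{\Sigma^{-1}}\le\alpha$.

In **regression**, each record also has a label $y$, and the goal is $\|\hat\theta-\theta^*\|_\Gamma\le\alpha$. We use a loss $\phi(\langle z,\theta\rangle,y)$ whose derivatives in the first argument satisfy, for all labels,

$$|\phi'|\le1,\qquad 0\le\phi''\le1,\qquad |\phi'''|\le\phi''. \tag{1}$$

**Definition 1** (Differential privacy; Dwork et al., 2006). An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(\mathcal D)\in E]\le e^\varepsilon\Pr[\mathcal M(\mathcal D')\in E]+\delta$ for every event $E$ and all datasets $\mathcal D,\mathcal D'$ that differ in one record.

Fix a ridge parameter $\eta\ge0$. For a set $S$ of records and $j\in S$, the *leverage* of $j$ is

$$\sigma_j(S)=\sup\{\langle u,z_j\rangle^2:u^\top M_Su\le1\},\qquad M_S=\eta I+\sum_{i\in S}z_iz_i^\top .$$

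It equals $z_j^\top M_S^\dagger z_j$, where $\dagger$ denotes the pseudoinverse. Two facts will be used:

- Each $\sigma_j(S)$ is nonincreasing in $S$.
- The total $\sum_{j\in S}\sigma_j(S)$ is nondecreasing in $S$. It equals $\operatorname{rank}M_S$ if $\eta=0$, and $d-\eta\operatorname{tr}M_S^{-1}$ otherwise.

We also need the Gaussian Johnson–Lindenstrauss lemma, which is the standard tail bound for a $\chi^2_p$ variable.

**Lemma 1.** Let $M\succ0$, let $A\in\mathbb R^{d\times p}$ have independent $\mathcal N(0,1)$ entries, and put $B=M^{-1/2}A/\sqrt p$. For each fixed $z$, with probability at least $1-2e^{-p/16}$,

$$\tfrac12\|z\|^2_{M^{-1}}\le\|B^\top z\|^2\le2\|z\|^2_{M^{-1}}. \tag{2}$$

We call $z$ *distorted* if (2) fails.

## 3 Algorithm and Main Results

### 3.1 Algorithmic Framework

The tuning inputs are $\eta\ge0$ and a normalization level $\gamma>0$. The other parameters are

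$$\ell=\Big\lceil\ln\frac{200n}{\beta}\Big\rceil,\qquad p=\Big\lceil16\ln\frac{200n}{\beta\delta}\Big\rceil,\qquad \bar\tau=\frac1{20p},\qquad \tau=\frac{\bar\tau}{1+\ell},$$

$$q=\frac{\varepsilon}{16},\qquad m=qn,\qquad \lambda=\frac{20\sqrt{\gamma p}}{\varepsilon},\qquad h=\frac{50\gamma p}{\varepsilon}.$$

**Algorithm 1.** To *restart* means to return to Line 1 with fresh randomness.

1. With probability $\beta/4$, stop and return $\bot$.
2. Put each pilot record in $S$ independently with probability $q$. Give it a threshold $\tau_j=\tau(1+E_j)$, where the $E_j$ are independent standard exponential variables.
3. While some $j\in S$ has $\sigma_j(S)>\tau_j$, delete one such $j$. Then set $M=M_S$.
4. Restart if $M$ is singular. Otherwise continue with probability $\min\{1,(\bar\tau/\max_{j\in S}\sigma_j(S))^p\}$, and restart with the remaining probability. An empty or zero maximum means that we continue.
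5. Draw $B$ as in Lemma 1 and, independently, $\zeta\sim\mathcal N(0,M)$.
6. Give each main record the weight $w_j=\gamma/\max\{\gamma,\|B^\top z_j\|^2\}$.
7. *Mean estimation.* Compute $s=\sum_jw_jz_j+\lambda\zeta$ and return $\hat\mu=(s_2,\dots,s_d)/s_1$.
8. *Regression.* Let $F(\theta)=\sum_jw_j\phi(\langle z_j,\theta\rangle,y_j)$ and $H=\nabla^2F$. Find $\hat\theta$ with $\nabla F(\hat\theta)=\lambda\zeta$ and $H(\hat\theta)\succ0$, and restart if there is none. Let $\Lambda(\hat\theta)$ be the least eigenvalue of $M^{-1/2}H(\hat\theta)M^{-1/2}$. Return $\hat\theta$ with probability $\min\{1,(\Lambda(\hat\theta)/h)^p\}$, and otherwise restart.

The sums in Lines 7 and 8 run over main records. Lines 2–4 build the hidden matrix $M$, and Lines 5–6 project it and normalize each sample. With $\eta=0$, the law of the mean estimate is equivariant under invertible affine maps of the data.

We call one pass through Lines 2–8 a *trial*. On every input, the expected number of trials is at most $4/\beta$. A trial uses polynomially many real arithmetic operations. For regression it also solves one smooth convex minimization problem, which we treat as exact, as is customary for objective perturbation.

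### 3.2 Main Results

The assumptions below are needed only for utility. Proofs are in the appendix.

**Assumption 1** (Moments). For some $k\ge2$ and $\kappa\ge1$, we have $\mathbb E|\langle u,z\rangle|^k\le\kappa^k\|u\|_\Gamma^k$ for all $u$.

For $z=(1,x)$, the usual central-moment condition $\mathbb E|\langle v,x-\mu\rangle|^k\le\kappa_0^k\|v\|_\Sigma^k$ implies Assumption 1 with $\kappa=2\kappa_0$. For $k=2$, the assumption always holds with $\kappa=1$.

**Assumption 2** (Anti-concentration). For some $\nu>0$, we have $\Pr[|\langle u,z\rangle|\ge\nu\|u\|_\Gamma]\ge\nu$ for all $u$.

When $k>2$, Assumption 1 implies Assumption 2. Indeed, for $W=\langle u,z\rangle$ with $\mathbb EW^2=1$, Hölder's inequality gives

$$\tfrac34\le\mathbb E\big[W^2\mathbf 1\{|W|\ge\tfrac12\}\big]\le\kappa^2\Pr[|W|\ge\tfrac12]^{1-2/k}.$$

Throughout, $c$, $C$ and $C_1$ are positive constants depending only on $k,\kappa,\nu$.

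**Theorem 1** (Privacy). For all $\eta\ge0$ and $\gamma>0$, both versions of Algorithm 1 are $(\varepsilon,\delta)$-differentially private.

The difficulty is that one record can set off a long cascade of deletions in Line 3. We do not try to bound the cascade. We compare the probabilities of each possible final set directly. A new record lowers the leverages of the others by at most its own leverage in total, and exponential thresholds make these two effects cancel up to a factor $e$.

**Theorem 2** (Utility for mean estimation). In each of the following cases, $\|\hat\mu-\mu\|_{\Sigma^{-1}}\le\alpha$ with probability at least $1-\beta$.

(a) Assumptions 1 and 2 hold, $\eta=0$, $\gamma=C_1d\,\alpha^{-2/(k-1)}/m$, and

$$n\ge C\Big(\frac{d\ell}{\alpha^2}+\frac{d\sqrt{p\ell}}{\varepsilon\,\alpha^{k/(k-1)}}+\frac{dp\ell}{\varepsilon}\Big).$$

(b) We know $R$ with $R^{-1}I\preceq\Gamma\preceq RI$, we set $\eta=1/R$ and $\gamma=2\bar\tau$, and, for an absolute constant $C$,

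$$n\ge C\,\frac{dp\ell(\ell+\ln R)}{\varepsilon\alpha^2}.$$

In the two corollaries, $\tilde O$ hides logarithms of $d$, $1/\alpha$, $1/\beta$, $1/\varepsilon$ and $\ln(1/\delta)$.

**Corollary 1.** Under Assumption 1 with $k=4$, and with no prior bound on $\mu$ or $\Sigma$, it suffices to have

$$n=\tilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt{\ln(1/\delta)}}{\varepsilon\alpha^{4/3}}+\frac{d\ln(1/\delta)}{\varepsilon}\Big).$$

For regression, we require a well-specified model with some curvature in every direction.

**Assumption 3.** We have $\mathbb E[\phi'(\langle z,\theta^*\rangle,y)\mid z]=0$ and, for all $u$,

$$\Pr\big[|\langle u,z\rangle|\ge\nu\|u\|_\Gamma\ \text{ and }\ \phi''(\langle z,\theta^*\rangle,y)\ge\nu\big]\ge\nu.$$

**Theorem 3** (Utility for regression). Let Assumption 3 hold, and set $\eta=0$ and $\gamma=C_1d/m$. Then $\|\hat\theta-\theta^*\|_\Gamma\le\alpha$ with probability at least $1-\beta$, provided

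$$n\ge C\Big(\frac{d\ell}{\alpha^2}+\frac{d\sqrt{p\ell}}{\varepsilon\alpha}+\frac{dp\ell}{\varepsilon}\Big).$$

**Corollary 2.** Let the covariates satisfy Assumption 2. Then

$$n=\tilde O\Big(\frac d{\alpha^2}+\frac{d\sqrt{\ln(1/\delta)}}{\varepsilon\alpha}+\frac{d\ln(1/\delta)}{\varepsilon}\Big)$$

suffices in both of the following models.

(i) The linear model $y=\langle z,\theta^*\rangle+\xi$, where, given $z$, the noise $\xi$ is symmetric and $\Pr[|\xi|\le1\mid z]\ge\frac12$.

(ii) The logistic model with $\|\theta^*\|_\Gamma\le b$. The constants then depend on $b$ as well.

## 4 Comparative Evaluation

This comparison is analytical, and we report no experiments.

**Optimality.** For sufficiently small inverse-polynomial $\delta$, Narayanan (2023) proves that Euclidean error $\alpha$ requires $\tilde\Omega\big(d/\alpha^2+d/(\varepsilon\alpha^{k/(k-1)})\big)$ samples when all directional $k$-th central moments are at most 1. Add an independent $\mathcal N(0,I)$ vector to each sample. The mean is unchanged, the covariance lies between $I$ and $2I$, and Assumption 1 holds with $\kappa=O(\sqrt k)$. The lower bound therefore applies to our problem. For $k>2$, Theorem 2(a) matches it up to logarithmic factors, including $\ln(1/\delta)$.

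The first two terms of Corollary 2(i) are necessary even for Gaussian data (Cai et al., 2023; see Brown et al., 2024).

**Impact of $k$.** Let $x$ be a standard Gaussian vector that is multiplied by $\sqrt{n/d}$ with probability $(d/n)^{k/2}$. Assumption 1 holds, and about $n(d/n)^{k/2}$ samples have squared norm of order $n$, hence leverage of constant order. They disappear only when $n\gtrsim d^{k/(k-2)}$. Earlier stable estimators reject data with many such points, whereas Line 3 deletes them.

**Impact of $p$.** The pilot sample must have size about $dp$, up to logarithms, so a small $p$ is what keeps the bound nearly linear. With $p\gg d$, the matrix $B$ would reveal $M$ up to constant factors, and the $d^{3/2}$ lower bound would apply. Normalizing by the exact lengths $\|z_j\|_{M^{-1}}$ would instead let one pilot record shift all $n$ weights, with no randomness to mask the shift.

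**Limitation.** We do not optimize logarithmic factors, and $\ln(1/\delta)$ and $\ln(1/\beta)$ both multiply $d$. Corollary 2(i) takes the noise scale as known. The estimators are not claimed to be robust to adversarial corruption, and we do not analyze finite-precision arithmetic.

## 5 Conclusions and Broader Impacts

Heavy tails cause no polynomial gap between efficient and inefficient algorithms for covariance-aware private mean estimation. Random thresholds make outlier removal stable, and a small random projection lets every record be normalized in a metric that is never released. This may be useful for data such as incomes and medical costs, which are heavy-tailed and often lack reliable public bounds.

## A Appendix

### A.1 Additional Related Works

Iterated removal of high-leverage points was studied by Dunagan and Vempala (2004). Brown et al. (2023) use the fact that it finds a unique largest good subset. Noisy individual thresholds appear in private graph peeling (Dhulipala et al., 2023). We believe the comparison in Lemma 2 is new.

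Several other ingredients are known:

- The privacy of Gaussian samples with a stable covariance was exploited by Blocki et al. (2012) and Alabi et al. (2023).
- Random projections estimate leverage scores in Drineas et al. (2012) and Euclidean gradient norms in Bu et al. (2021). The normalization used by Jiang et al. comes from Bu et al. (2023).
- Turning a one-sided probability bound into privacy by subsampling comes from the parity learner of Kasiviswanathan et al. (2011).
- The restart rule follows Liu and Talwar (2019), and the acceptance tests are in the spirit of Dwork and Lei (2009).
- Line 8 adapts objective perturbation (Chaudhuri et al., 2011; Kifer et al., 2012), with a curvature test in place of the regularizer.
- Our eigenvalue lower bounds follow the small-ball method of Koltchinskii and Mendelson (2015).

Other recent work on private least squares includes Anderson et al. (2025), Lev et al. (2026) and Rubinstein et al. (2026). As far as we know, none gives a nearly linear, condition-number-free bound for heavy-tailed covariates.

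### A.2 Proof for privacy guarantee

Call a set $S$ *stable* if $\sigma_j(S)\le\tau_j$ for all $j\in S$. Leverages are nonincreasing in the set, so Line 3 never deletes a member of a stable set. Started from $D$, it therefore ends at the unique largest stable subset, which we call $\operatorname{core}(D)$. We write $S+i$ for $S\cup\{i\}$.

**Lemma 2.** Let $S\subseteq D$ and $i\notin D$. Over the random thresholds,

$$\Pr[\operatorname{core}(D+i)=S]\le\Pr[\operatorname{core}(D)=S],$$

$$\Pr[\operatorname{core}(D+i)=S+i]\le e\,\Pr[\operatorname{core}(D)=S].$$

*Proof.* If $S$ is the largest stable subset of $D+i$, it is also the largest stable subset of $D$. This proves the first inequality.

By monotonicity of leverages, $\operatorname{core}(D)=S$ holds exactly when both of the following hold:

- (a) $S$ is stable.
- (b) No nonempty $T\subseteq D\setminus S$ has $\sigma_j(S\cup T)\le\tau_j$ for all $j\in T$.

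Event (a) involves only thresholds in $S$, and (b) involves only thresholds outside $S$. Hence they are independent. Let (a⁺) and (b⁺) be the corresponding events for $\operatorname{core}(D+i)=S+i$. Event (b⁺) ranges over the same sets $T$ as (b), with leverages that are no larger. So (b⁺) implies (b).

It remains to compare (a⁺) with (a). We have $\Pr[\tau_j\ge t]=e^{-g(t)}$, where $g(t)=\max\{0,t/\tau-1\}$ is nondecreasing and $(1/\tau)$-Lipschitz. Put $\sigma=\sigma_i(S+i)$. Total leverage is nondecreasing, so

$$\sum_{j\in S}\big(\sigma_j(S)-\sigma_j(S+i)\big)\le\sigma,$$

and every summand is nonnegative. Therefore

$$\ln\frac{\Pr[\text{(a⁺)}]}{\Pr[\text{(a)}]}=\sum_{j\in S}\big(g(\sigma_j(S))-g(\sigma_j(S+i))\big)-g(\sigma)\le\frac\sigma\tau-g(\sigma)\le1.\qquad\blacksquare$$

For a measurable set $E$ of estimates, let $Q(E)$ be the probability that one trial returns a value in $E$. Restarts are not counted, so $Q$ has total mass at most 1. Let $Q'$ be the same measure for a neighboring dataset. Put $\delta_0=e^{-p/16}\le\beta\delta/(200n)$.

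**Lemma 3.** If the datasets differ in a pilot record, then $Q(E)\le e^{\varepsilon/2}Q'(E)+2e^{-p}$.

*Proof.* Let $i$ be the differing record. Let $K_S(E)$ be the probability that Lines 4–8 return a value in $E$ when the core is $S$. We first show that, for $i\notin S$,

$$K_{S+i}(E)\le2K_S(E)+2e^{-p}. \tag{3}$$

Write $\sigma=\sigma_i(S+i)$, $M=M_S$ and $M_+=M_{S+i}$. If $M_+$ is singular or $\sigma>e\bar\tau$, Line 4 gives $K_{S+i}(E)\le e^{-p}$. Otherwise $\sigma\le1/(7p)$, and

$$(1-\sigma)M_+\preceq M\preceq M_+,\qquad\det M=(1-\sigma)\det M_+.$$

We compare the run with $M_+$ to the run with $M$, one factor at a time.

- Since $\sigma_j(S+i)\ge(1-\sigma)\sigma_j(S)$ for $j\in S$, the probability of passing Line 4 grows by a factor of at most $(1-\sigma)^{-p}$.
- The density of $B$ is a constant times $(\det M)^{p/2}\exp(-\frac p2\operatorname{tr}B^\top MB)$. It grows by a factor of at most $(1-\sigma)^{-p/2}$.
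- By the Sherman–Morrison formula, the density of $\zeta$ grows by a factor of at most $\exp\big(G^2/(2(1-\sigma))\big)$, where $G=z_i^\top M_+^{-1}\zeta$. In the run with $M_+$ we have $G\sim\mathcal N(0,\sigma)$, so $G^2\le2p\sigma$ except with probability $2e^{-p}$.
- Given $(B,\zeta)$, the candidate estimate is the same in both runs. The acceptance probability in Line 8 cannot grow, because $M_+\succeq M$.

Outside the exceptional event, the product of these factors is at most $\exp\big(\frac52p\sigma/(1-\sigma)\big)\le e^{5/12}<2$. This proves (3).

Let $Q_1$ and $Q_0$ be the trial measures conditioned on Line 2 selecting and not selecting $i$. Condition also on the set $D$ of other selected records, and sum over cores using Lemma 2 and (3). Averaging over $D$ gives

$$Q_1(E)\le(1+2e)Q_0(E)+2e^{-p}.$$

Since $Q=(1-q)Q_0+qQ_1$, we get $Q(E)\le(1+6q)Q_0(E)+2e^{-p}$. The measure $Q_0$ is the same for both datasets, so $Q'(E)\ge(1-q)Q_0(E)$. Finally, $(1+6q)/(1-q)\le e^{8q}=e^{\varepsilon/2}$. $\blacksquare$

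**Lemma 4.** If the datasets differ in a main record, then $Q(E)\le e^{\varepsilon/2}Q'(E)+9\delta_0$.

*Proof.* Let $z,z'$ be the two versions of the record's vector, with weights $w,w'$. Lines 2–5 do not use main records, so we may condition on $M$ and $B$. All other weights then agree.

By Lemma 1, neither vector is distorted except with probability $4\delta_0$. In that case,

$$w\|z\|^2_{M^{-1}}\le2\gamma,\qquad w'\|z'\|^2_{M^{-1}}\le2\gamma. \tag{4}$$

Since weights are at most 1, both $wz$ and $w'z'$ have $M^{-1}$-norm at most $\sqrt{2\gamma}$.

Let $\mathcal Z$ be the set of $\zeta$ for which $|\zeta^\top M^{-1}wz|$ and $|\zeta^\top M^{-1}w'z'|$ are both at most $2\sqrt{\gamma p}$. It has probability at least $1-4e^{-p}$. Let $\varphi$ be the density of $\mathcal N(0,M)$. For $\zeta\in\mathcal Z$ and any $\Delta=awz+a'w'z'$ with $|a|,|a'|\le1$,

$$\ln\frac{\varphi(\zeta)}{\varphi(\zeta+\Delta/\lambda)}=\frac{\zeta^\top M^{-1}\Delta}{\lambda}+\frac{\|\Delta\|^2_{M^{-1}}}{2\lambda^2}\le\frac{4\sqrt{\gamma p}}\lambda+\frac{4\gamma}{\lambda^2}\le\frac\varepsilon4. \tag{5}$$

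For mean estimation, (5) with $\Delta=wz-w'z'$ bounds the ratio of the two densities of $s$. This proves the claim in that case.

For regression, a point $\theta$ with $H(\theta)\succ0$ is the unique minimizer of the convex function $F-\langle\nabla F(\theta),\cdot\rangle$. So $\nabla F$ is a diffeomorphism from the open set of such points onto its image. By a change of variables, the returned value has density

$$f(\theta)=\lambda^{-d}\,\varphi\big(\nabla F(\theta)/\lambda\big)\,\det H(\theta)\,\min\{1,(\Lambda(\theta)/h)^p\}.$$

The set where $\Lambda(\theta)<h/e$ has $f$-mass at most $e^{-p}$. The set where $\nabla F(\theta)/\lambda\notin\mathcal Z$ has $f$-mass at most $4e^{-p}$. Fix $\theta$ outside both sets, and let $f'$, $H'$ and $\Lambda'$ refer to the neighboring dataset.

By (1), the two gradients differ by a vector $\Delta$ of the form allowed in (5). By (1) and (4), the record's contribution $J=w\phi''zz^\top$ to $H$ satisfies

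$$J\preceq2\gamma M\preceq\iota H,\qquad\iota=\frac{2e\gamma}{h}\le\frac\varepsilon{9p}.$$

Now $H'\succeq H-J$, and $J$ has rank at most one. Hence $\det H'\ge(1-\iota)\det H$ and $\Lambda'\ge(1-\iota)\Lambda$. It follows that

$$f(\theta)\le e^{\varepsilon/4}(1-\iota)^{-(p+1)}f'(\theta)\le e^{\varepsilon/2}f'(\theta).$$

The excluded mass is at most $4\delta_0+5e^{-p}\le9\delta_0$. $\blacksquare$

**Proof of Theorem 1.** Put $b=\beta/(4-\beta)$ and $\delta_1=9\delta_0$. Extend $Q$ and $Q'$ by giving $\bot$ mass $b$, and let $Z,Z'\ge b$ be their total masses. Summing a geometric series over restarts shows that the two output laws are $Q/Z$ and $Q'/Z'$.

Lemmas 3 and 4 give $Q(E)\le e^{\varepsilon/2}Q'(E)+\delta_1$ for every event $E$. With the datasets exchanged, they give $Z'\le e^{\varepsilon/2}Z+\delta_1$. Thus

$$\frac{Q(E)}Z\le e^{\varepsilon/2}\frac{Q'(E)}{Z'}\Big(e^{\varepsilon/2}+\frac{\delta_1}b\Big)+\frac{\delta_1}b\le e^\varepsilon\frac{Q'(E)}{Z'}+\frac{3\delta_1}b.$$

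The last term is at most $108\delta_0/\beta\le\delta$. $\blacksquare$

### A.3 Proof for mean estimation

We use three published inequalities.

- **Matrix Chernoff** (Tropp, 2012). Let $X_j$ be independent $d\times d$ matrices with $0\preceq X_j\preceq LI$ and $\sum_j\mathbb EX_j\preceq mI$. For $t\ge em$, we have $\Pr[\|\sum_jX_j\|\ge t]\le d(em/t)^{t/L}$.
- **Vector Bernstein** (Pinelis, 1994). Let $Y_j$ be independent centered vectors with $\|Y_j\|\le L$ and $\sum_j\mathbb E\|Y_j\|^2\le v$. With probability at least $1-2e^{-\ell}$, we have $\|\sum_jY_j\|\le C(\sqrt{v\ell}+L\ell)$.
- **Relative VC bound** (Boucheron et al., 2005, Section 5). Take $N\le n$ i.i.d. points and a class of sets with VC dimension $V\ge1$. With probability at least $1-e^{-\ell}$, every set in the class has probability at most twice its empirical frequency plus $CV\ell/N$.

A class described by a bounded number of polynomial inequalities of bounded degree, with $r$ real parameters, has VC dimension $O(r)$ (Goldberg and Jerrum, 1995). Intersecting every set with one fixed set does not increase the dimension.

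We analyze the first trial. Call an event *likely* if it fails with probability at most $\beta/50$. Each proof uses fewer than twenty likely events. Together with Line 1, the total failure probability is below $\beta$.

Unless stated otherwise, we use coordinates in which $\Gamma=I$. This change of coordinates preserves leverages and weights. The ridge term becomes $\eta\Gamma^{-1}$, which is at most $I$ in all our theorems. The sample-size conditions give $m\ge Cdp\ell$, so it is likely that Line 2 selects at least $m/2$ records. Given the selected indices, these records are i.i.d.

**Lemma 5.** On an intersection of likely events, all thresholds are at most $\bar\tau$ and $M\preceq9mI$. Under Assumption 2, also $M\succeq cmI$.

*Proof.* Some $E_j$ exceeds $\ell$ with probability at most $ne^{-\ell}$. Otherwise every threshold is at most $\bar\tau$.

Suppose that $\|\sum_{j\in S}z_jz_j^\top\|\in[2^am,2^{a+1}m)$ for an integer $a\ge3$. Then $\|M\|\le2^{a+2}m$, and every $j\in S$ satisfies

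$$\|z_j\|^2\le\sigma_j(S)\|M\|\le L_a:=2^{a+2}\bar\tau m.$$

So the sum of $z_jz_j^\top\mathbf 1\{\|z_j\|^2\le L_a\}$ over all selected records has norm at least $2^am$. By matrix Chernoff, this has probability at most $d(e/2^a)^{5p}$. The sum over $a\ge3$ is at most $2de^{-5p}$. Hence it is likely that $M\preceq(8m+1)I\preceq9mI$.

Now let Assumption 2 hold. For each unit vector $u$, Markov's inequality shows that the set

$$\{z:|\langle u,z\rangle|\ge\nu,\ \|z\|^2\le2d/\nu\}$$

has probability at least $\nu/2$. By the VC bound, it is likely that every such set contains at least $\nu m/16$ selected records.

Let $T$ consist of the selected records with $\|z_j\|^2\le2d/\nu$. Then $M_T\succeq(\nu^3m/16)I$. For $j\in T$, this gives $\sigma_j(T)\le32d/(\nu^4m)\le\tau$. So $T$ is stable and lies in the core, and $M\succeq M_T$. $\blacksquare$

In all our theorems, $M$ is therefore nonsingular and Line 4 is passed.

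Given $M$ and $B$, let $\tilde w(z)$ be the weight of Line 6 if $z$ is not distorted, and 0 if it is. By Lemma 1, it is likely that none of the $2n$ records is distorted. By Lemma 1 and Markov's inequality, it is also likely that a fresh sample is distorted with conditional probability at most $1/n$. From now on, expectations are over a fresh sample, given $M$ and $B$.

**Lemma 6.** Fix a function $\psi$ of a record with $|\psi|\le1$, and let $\psi_j$ be its value on main record $j$. On an intersection of likely events, for either sign,

$$\Big\|\frac1n\Big(\sum_jw_j\psi_jz_j\pm\lambda\zeta\Big)-\mathbb E[\tilde w\psi z]\Big\|\le C\Big(\sqrt{\frac{d\ell}n}+\frac{\sqrt{m\gamma\,dp\ell}}{n\varepsilon}\Big). \tag{6}$$

*Proof.* Given $M$ and $B$, the vectors $\tilde w(z_j)\psi_jz_j$ are i.i.d. Their expected squared norm is at most $d$. Their squared norm is always at most $9m\,\tilde w(z_j)\|z_j\|^2_{M^{-1}}\le18m\gamma$. By vector Bernstein, their sum is likely to be within $C(\sqrt{nd\ell}+\sqrt{m\gamma}\,\ell)$ of its mean. When no record is distorted, $\tilde w(z_j)=w_j$ for all $j$.

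By Gaussian concentration, it is likely that $\|\zeta\|\le3\sqrt m(\sqrt d+\sqrt{2\ell})$. Substituting $\lambda$ and using $\ell\le p$ gives (6). $\blacksquare$

**Proof of Theorem 2.** In the original coordinates, the Schur complement formula gives

$$\|s/n-\mathbb Ez\|^2_{\Gamma^{-1}}=(s_1/n-1)^2+(s_1/n)^2\|\hat\mu-\mu\|^2_{\Sigma^{-1}}.$$

If the left side is at most $\alpha^2/4$, then $s_1/n\ge\frac12$ and the theorem follows. So, in coordinates with $\Gamma=I$, it suffices to show $\|s/n-\mathbb Ez\|\le\alpha/2$.

Apply Lemma 6 with $\psi=1$, and put $\pi=\Pr[\tilde w(z)\ne1]$. By Hölder's inequality, the bias satisfies

$$\|\mathbb E[(1-\tilde w)z]\|=\sup_{\|u\|=1}\mathbb E[(1-\tilde w)\langle u,z\rangle]\le\kappa\,\pi^{1-1/k}. \tag{7}$$

We show that (6) and (7) are each at most $\alpha/4$.

*Case (a).* By Lemma 5, an undistorted $z$ with $\tilde w(z)\ne1$ has $\|z\|^2>cm\gamma/2$. Minkowski's inequality gives $\mathbb E\|z\|^k\le\kappa^kd^{k/2}$. Since $m\gamma=C_1d\,\alpha^{-2/(k-1)}$, Markov's inequality yields

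$$\pi\le\frac1n+\kappa^k\Big(\frac2{cC_1}\Big)^{k/2}\alpha^{k/(k-1)}.$$

For large enough $C_1$ and $n\ge C/\alpha^2$, the bias (7) is at most $\alpha/4$. The right side of (6) is at most

$$C\Big(\sqrt{\frac{d\ell}n}+\frac{d\sqrt{p\ell}}{n\varepsilon\,\alpha^{1/(k-1)}}\Big),$$

which is at most $\alpha/4$ under the stated condition on $n$.

*Case (b).* We first count deletions, in the original coordinates. Deleting $j$ multiplies $\det M_S$ by $1-\sigma_j(S)\le e^{-\tau}$. By Markov's inequality, it is likely that the pilot records satisfy $\sum_j\|z_j\|^2\le50ndR/\beta$. By the AM–GM inequality, $\det(M_S/\eta)$ then starts at no more than $(1+50nR^2/\beta)^d$. It never falls below 1. So the number of deletions is at most

$$d(\ell+2\ln R)/\tau\le Cdp\ell(\ell+\ln R).$$

Every undistorted record in the core has $\|B^\top z_j\|^2\le2\bar\tau=\gamma$. Thus, among selected records, only deleted ones lie in $\{z:\|B^\top z\|^2>\gamma\}$. As $B$ varies, these sets form a class of VC dimension $O(dp)$. The VC bound gives

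$$\pi\le Cdp\ell(\ell+\ln R)/m.$$

With $k=2$ and $\kappa=1$, the bias (7) is at most $\sqrt\pi\le\alpha/4$. Since $\gamma p=1/10$ and $n\varepsilon=16m$, the right side of (6) is at most $C\sqrt{d\ell/m}\le\alpha/4$. $\blacksquare$

Corollary 1 is case (a) with $k=4$, where Assumption 2 holds automatically.

### A.4 Proof for regression

**Proof of Theorem 3.** Assumption 3 implies Assumption 2, so Lemma 5 gives $cmI\preceq M\preceq9mI$.

We first bound the curvature near $\theta^*$. Put $r=\sqrt\nu/2$. For $\|u\|=1$ and $\|v\|\le r$, consider the set of records with

$$|\langle u,z\rangle|\ge\nu,\qquad\phi''(\langle z,\theta^*\rangle,y)\ge\nu,\qquad|\langle v,z\rangle|\le1,\qquad\|z\|^2\le4d/\nu.$$

By Assumption 3 and Markov's inequality, it has probability at least $\nu-\nu/4-\nu/4=\nu/2$. These sets form a class of VC dimension $O(d)$, so it is likely that each contains at least $\nu n/8$ main records.

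An undistorted record in such a set has $\|B^\top z\|^2\le8d/(\nu cm)\le\gamma$ when $C_1$ is large enough. Its weight is therefore 1. By (1), it also has $\phi''(\langle z,\theta^*+v\rangle,y)\ge\nu/e$. Hence

$$H(\theta)\succeq c'nI\quad\text{whenever }\|\theta-\theta^*\|\le r,\qquad c'=\frac{\nu^4}{8e}. \tag{8}$$

Next apply Lemma 6 with $\psi=\phi'(\langle z,\theta^*\rangle,y)$. The weight depends only on $z$, so Assumption 3 gives $\mathbb E[\tilde w\psi z]=0$. Put $\rho=\min\{r,\alpha\}$. Since $m\gamma=C_1d$, the condition on $n$ gives

$$\frac1n\|\nabla F(\theta^*)-\lambda\zeta\|\le C\Big(\sqrt{\frac{d\ell}n}+\frac{d\sqrt{p\ell}}{n\varepsilon}\Big)<\frac{c'\rho}2.$$

By (8), the convex function $F-\lambda\langle\zeta,\cdot\rangle$ is then larger everywhere on the sphere $\|\theta-\theta^*\|=\rho$ than at $\theta^*$. It has a minimizer inside this sphere, where $H\succ0$, and this minimizer is the point $\hat\theta$ of Line 8. Finally,

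$$\Lambda(\hat\theta)\ge\frac{c'n}{9m}\ge\frac{50C_1dp}{m\varepsilon}=h,$$

so $\hat\theta$ is returned. $\blacksquare$

**Proof of Corollary 2.** We check (1) and Assumption 3, with $\nu$ denoting the constant of Assumption 2.

For (i), take $\phi(t,y)=2\ln\cosh((t-y)/2)$. Then $\phi'=\tanh((t-y)/2)$, $\phi''=(1-\phi'^2)/2$ and $\phi'''=-\phi'\phi''$, so (1) holds. Symmetry of the noise gives $\mathbb E[\phi'\mid z]=0$ at $\theta^*$. Also $\phi''\ge1/3$ when $|\xi|\le1$. So Assumption 3 holds with constant $\min\{\nu/2,1/3\}$.

For (ii), take $\phi(t,y)=\ln(1+e^{-yt})$ with $y\in\{-1,1\}$. This loss satisfies (1), has conditionally centered derivative at $\theta^*$, and obeys $\phi''\ge e^{-|t|}/4$. By Markov's inequality, $|\langle z,\theta^*\rangle|\le b\sqrt{2/\nu}$ except with probability $\nu/2$. So Assumption 3 holds with constant $\min\{\nu/2,\ e^{-b\sqrt{2/\nu}}/4\}$.

Theorem 3 now gives both claims. $\blacksquare$
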